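# A Short Proof of Near-Optimal Arm Identification With Strongly-Adaptive Adversaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the main theorem of Sridhar and Devadas on best arm identification against a strongly-adaptive adversary. The theorem says that a sequential elimination algorithm finds one of the best $\lceil(1+\lambda)\lfloor\epsilon K/\epsilon_0\rfloor\rceil$ of $K$ arms unless its robust estimator fails. Here $\epsilon$ is the corruption rate, $\epsilon_0$ is the estimator's breaking point, and $\lambda\le 1$ depends on their ratio. Our proof is a single induction on the number of near-optimal arms in contention, and it gives the same bound over the same range of parameters. It also shows that the algorithm's test for distribution shifts can be omitted. This is useful because, as we show, a literal numerical implementation of that test can eliminate every arm.**

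***Index Terms*—Multi-armed bandits, best arm identification, strongly-adaptive adversaries, sequential elimination.**

## I. Introduction

In a multi-armed bandit problem, a learner draws rewards from $K$ unknown distributions, called arms. Best arm identification asks for an arm whose mean is as large as possible. A standard approach samples in stages and discards the least promising arms after each stage.

Sridhar and Devadas [1] study this problem when an adversary sees all the samples of a stage and then rewrites an $\epsilon$-fraction of them. Their main theorem [1, Theorem 3] bounds the rank of the arm returned by a deterministic elimination algorithm. We reprove this theorem from the definitions.

One point of interpretation is necessary. The proof in [1] assumes that when the estimator succeeds, the algorithm's shift test detects exactly the changes caused by corruption. We prove the theorem for the unchanged algorithm using only a weak consequence of this convention. Some such convention is needed, since the statement is false if success means only that the estimates are accurate. With the test omitted, our proof gives the full bound from accuracy alone.

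### A. Related Work

*a) Sequential Elimination:* Even-Dar et al. [2] and Karnin et al. [3] analyze algorithms that repeatedly keep the empirically better half of the arms. Zhao et al. [4] sharpen this analysis when many arms are acceptable. Following the acceptable arms from stage to stage is a familiar idea in this literature. Feige's selection protocol [5] similarly shrinks a set of players while nearly preserving its honest fraction. Our invariant is of this kind.

*b) Adversarial Corruptions:* Altschuler et al. [6] and Zhong et al. [7] study best arm identification with corrupted rewards under other adversarial models. Dang and Huang [8] use a counting argument to keep the best uncorrupted element in a shortlist when a fixed set of elements is corrupted. In the model of [1], the corrupted set can change in every stage.

*c) Comparison to the Prior Proof:* The only earlier proof we know is that of [1], which has four parts:

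1. A geometric series bounds the corruptions over all later stages, to show that some arm survives (Lemma 2, Appendix B).
2. A separate argument passes from real to rounded set sizes (Appendix B).
3. The shift test is used to argue that the returned arm was never fully corrupted (Corollary 1, Appendix C).
4. The rank is bounded by counting the arms moved up and down in the first stage (Theorem 3).

We replace all four with one invariant, which gives survival and rank together and needs no separate treatment of rounding. The algorithm and its constant $c=1+\lambda$ are due to [1]. So is the observation that $f$ corrupted arms occupy at most a $1/c$ fraction of a list of length $\lceil cf\rceil$, which is used there for a single-stage randomized algorithm [1, Theorem 2]. Our contribution is to turn that observation into an induction.

### B. Paper Overview

Section II gives the model and the algorithm. Section III states the counterexample to the literal shift test. Section IV proves the main theorem and draws two consequences, without using Section III. Section V concludes.

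## II. Model and Preliminaries

### A. Strongly-Adaptive Adversaries

We label the arms so that their means satisfy $\mu_1\ge\dots\ge\mu_K$, and say that arm $j$ has **rank** $j$. The learner does not know these labels.

In each stage, the learner requests a batch of samples. The adversary sees the batch and replaces at most an $\epsilon$-fraction of the rewards by arbitrary values before the learner receives it. The adversary may know the distributions, the algorithm and the entire history.

Let $\epsilon_0\in(0,1/2)$ be the breaking point of the learner's mean estimator, and put $\epsilon_1=\epsilon/\epsilon_0$. An arm is **fully corrupted** in a stage if at least an $\epsilon_0$-fraction of its samples in that stage are replaced. Otherwise it is **uncorrupted** in that stage.

### B. Assumptions

We use the assumptions of [1], in the form in which they are applied there.

1. **Minimum Gap:** Any two means differ by more than a known $\Delta>0$.
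2. **Robust Estimator:** For each $\delta\in(0,1)$ there is a sample size $n=g(\Delta,\epsilon,\delta)$ with the following property. Given $n$ fresh samples of an arm, and against any adversary, the probability that the arm is uncorrupted but its estimate errs by more than $\Delta/2$ is at most $\delta$.
3. **Upper Bound on Corruption:** The learner knows the bound $\epsilon$.

As in [1, Theorem 3], we take $0\le\epsilon_1\le1/4$ and set

$$\lambda=\frac{1-2\epsilon_1-\sqrt{1-4\epsilon_1}}{2\epsilon_1},\qquad c=1+\lambda=\frac{2}{1+\sqrt{1-4\epsilon_1}},$$

with $\lambda=0$ when $\epsilon_1=0$. Since $1/c$ and $c\epsilon_1$ are the two numbers $(1\pm\sqrt{1-4\epsilon_1})/2$, we have

$$1\le c\le2\qquad\text{and}\qquad 1-\frac1c=c\epsilon_1. \tag{1}$$

### C. The Elimination Algorithm

Let $s_i$ be the set of arms in contention in Stage $i$, and write

$$f_i=\lfloor\epsilon_1|s_i|\rfloor,\qquad m_i=\lceil cf_i\rceil.$$

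> **Algorithm 1** (Sridhar and Devadas [1, Algorithm 3])
>
> Let $s_1$ contain all the arms. For $i=1,2,\dots$:
>
> a) Draw $n$ fresh samples from every arm of $s_i$.
>
> b) Estimate each mean from these samples. Let $G_i$ list the arms in decreasing order of their estimates.
>
> c) *Shift test.* If $i>1$, delete from $G_i$ each arm for which the estimator reports a change in mean of more than $\Delta/2$ relative to an earlier stage.
>
> d) If $f_i=0$, stop and return the first arm of $G_i$.
>
> e) Let $s_{i+1}$ consist of the first $m_i$ arms of $G_i$, or all of them if fewer remain.

Fully corrupting an arm takes at least $\epsilon_0n$ replacements, and at most $\epsilon n|s_i|$ are available. Hence **at most $f_i$ arms are fully corrupted in Stage $i$**. Also, since $c\le2$ and $\epsilon_1\le1/4$,

$$|s_{i+1}|\le m_i\le2f_i\le|s_i|/2, \tag{2}$$

so the algorithm always stops.

Following [1], let $\delta_0$ be the probability that some invocation of the estimator fails. The estimator is invoked in steps (b) and (c). We use two properties of an execution without failures:

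- **(E1)** In each stage, the estimate of every uncorrupted arm is within $\Delta/2$ of its mean.
- **(E2)** Step (c) deletes no arm that is uncorrupted in both the current stage and the preceding one.

Property (E1) is success in the sense of Assumption 2. Property (E2) is weaker than what [1] takes success to provide. In [1, Appendices B–D], the test is taken to be *sound*, deleting only arms that have been fully corrupted at some point. It is also taken to be *complete*, deleting every currently uncorrupted arm that was fully corrupted earlier.

To see that these imply (E2), take an arm of $s_i$ that is uncorrupted in Stages $i-1$ and $i$. It survived Stage $i-1$, so by completeness it has never been fully corrupted. By soundness it is not deleted in Stage $i$.

## III. A Negative Result

Suppose step (c) is implemented literally, by deleting an arm whenever its current estimate differs from an earlier one by more than $\Delta/2$. If uncorrupted arms are estimated exactly, then (E2) holds, because the arm repeats a value that has already passed the test. With noise, however small, accurate estimates are not enough.

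**Proposition 1.** *For every $0<\eta\le\Delta/4$, there are an instance with $K=8$ and $\epsilon_1=1/4$, an estimator and an adversary with the following properties. Every uncorrupted arm is always estimated to within $\eta$, yet Algorithm 1 with the literal test eliminates all arms with probability at least $1/16$. The sample size $n$ can be arbitrarily large.*

The proof is in Appendix A. Thus one must either count errors of the test in $\delta_0$, as the argument of [1] implicitly does, or change the test. The proof below covers both options.

## IV. Robust Sequential Elimination

### A. The Main Theorem

**Theorem 1** ([1, Theorem 3]). *Let $0\le\epsilon_1\le1/4$. Against any adversary, every execution of Algorithm 1 satisfying (E1) and (E2) returns an arm of rank at most*

$$t=\max\bigl\{1,\ \lceil(1+\lambda)\lfloor\epsilon_1K\rfloor\rceil\bigr\}.$$

*In particular, it returns such an arm with probability at least $1-\delta_0$.*

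The maximum with $1$ matters only when $\epsilon_1K<1$, where the formula in [1] would give rank $0$.

*Proof.* Call an arm *good* if its rank is at most $t$. By (E1) and the minimum gap, in every stage:

$(*)$ An uncorrupted arm listed ahead of an uncorrupted good arm is good.

Let $A_1$ be the set of all good arms. Let $A_{i+1}$ be the set of good arms in $s_{i+1}$ that were uncorrupted in Stage $i$. We prove by induction that

$$|A_i|\ge\max\{1,m_i\}. \tag{3}$$

For $i=1$, both sides equal $t$.

Suppose (3) holds in a stage $i$ that is not the last, so that $f_i\ge1$. At least $m_i-f_i$ arms of $A_i$ are uncorrupted in this stage, and by (E2) they survive step (c). If step (e) keeps them all, they lie in $A_{i+1}$. If it drops one, then it keeps $m_i$ arms listed ahead of that one. At least $m_i-f_i$ of those are uncorrupted, and they lie in $A_{i+1}$ by $(*)$. In either case,

$$|A_{i+1}|\ \ge\ m_i-f_i\ \ge\ \Bigl(1-\frac1c\Bigr)m_i\ =\ c\epsilon_1m_i\ \ge\ cf_{i+1},$$

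where we used $m_i\ge cf_i$, then (1), then $|s_{i+1}|\le m_i$. Since $|A_{i+1}|$ is an integer and $c\epsilon_1m_i>0$, this gives (3) for $i+1$.

In the last stage $f_i=0$, so every arm is uncorrupted. By (3) and (E2), a good arm remains in $G_i$ after step (c). By $(*)$, the first arm of $G_i$ is good. □

The proof explains the formula for $\lambda$. A stage needs a $c\epsilon_1$ fraction of its arms to be good, and it passes on a set in which at least a $1-1/c$ fraction are good. The constant $c=1+\lambda$ is the smallest one for which these two fractions agree.

### B. Consequences

The proof never needs the shift test to detect anything. We therefore obtain the same guarantee from Assumptions 1–3 alone, with a simpler algorithm.

**Corollary 1.** *Let $0\le\epsilon_1\le1/4$. Omit step (c), or replace it by a comparison with only the preceding stage at threshold $\Delta$. Against any adversary, the resulting algorithm uses at most $2Kn$ samples and returns an arm of rank at most $t$ with probability at least $1-2K\delta$.*

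*Proof.* By (2), the algorithm computes $\sum_i|s_i|\le2K$ estimates, each from $n$ fresh samples. Assumption 2 and a union bound give (E1) with probability at least $1-2K\delta$. If step (c) is omitted, (E2) is vacuous. For the modified test, (E2) follows from (E1), since two estimates within $\Delta/2$ of the same mean differ by at most $\Delta$. The proof of Theorem 1 uses step (c) only through (E2), so it applies. □

The bound of $2Kn$ samples also holds for the unchanged algorithm, for which [1, Theorem 4] gives a bound of order $K^2n$. The gap assumption can be relaxed as well.

**Corollary 2.** *Let $t\le r<K$, and replace Assumption 1 by the single condition $\mu_r-\mu_{r+1}>\Delta$. Then Theorem 1 and Corollary 1 hold with rank bound $r$.*

*Proof.* Call the best $r$ arms good. The one gap suffices for $(*)$, and $|A_1|=r\ge t$ starts the induction. □

The corresponding result in [1, Proposition 1] uses the gap at rank $\lceil(2+\lambda)\lfloor\epsilon_1K\rfloor\rceil$. Corollary 2 allows any rank from $t$ onward.

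## V. Discussion and Conclusions

*a) Future Work:* The equation in (1) has no real solution when $\epsilon_1>1/4$, so that range needs a different argument. We have not addressed whether the factor $1+\lambda$ is optimal, and we neither use nor reprove the separate lower bound [1, Theorem 1].

*b) Contributions:* We proved the rank guarantee of Sridhar and Devadas by one induction, with the original constant and rounding. The argument shows that their shift test, which can fail when implemented literally, may be removed. It also gives a sample bound of $2Kn$ and requires only one gap between the means.

## Appendix A: Proof of Proposition 1

*Proof.* Take $\epsilon=1/10$ and $\epsilon_0=2/5$, so that $\epsilon_1=1/4$ and $c=2$. For $j=1,\dots,8$, let $\mu_j=-2j\Delta$, and let the rewards of arm $j$ be uniform on $[\mu_j-\eta,\mu_j+\eta]$.

Take $n=5k$ for any integer $k\ge1$. The estimator discards the $2k-1$ largest and the $2k-1$ smallest samples and averages the rest. An uncorrupted arm has at most $2k-1$ replaced samples, so its estimate is always within $\eta$ of its mean.

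In Stage 1, the adversary may replace $4k$ samples. For each $j\in\{1,2\}$, it replaces $2k$ samples of arm $j$ by a common value $v_j$. The estimate is continuous in $v_j$, is at most $\mu_j+\eta$ when $v_j=\mu_j$, and tends to infinity with $v_j$. The adversary can therefore make the estimate equal $\mu_j+\Delta/2$. It does so and makes no further corruptions. Since $m_1=4$, we get $s_2=\{1,2,3,4\}$ and $m_2=2$.

In a later stage, the estimate of arm $j\in\{1,2\}$ is $\mu_j+Z$, where $|Z|\le\eta$. The literal test, comparing with Stage 1, deletes the arm exactly when $Z<0$. The errors $Z$ are independent across arms and stages. Each is symmetric and almost surely nonzero, so it is negative with probability $1/2$.

With probability $1/4$, arms 1 and 2 both pass in Stage 2, and then $s_3=\{1,2\}$. With conditional probability $1/4$, both are deleted in Stage 3. Thus no arm remains with probability at least $1/16$. □
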